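\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\title{The Hamiltonian Extended Krylov Reduction\\ without the No-Breakdown Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benner, Fa{\ss}bender and Senn showed that a nonsingular Hamiltonian matrix $H\in\R^{2n\times 2n}$ is reduced to a sparse condensed form by a symplectic matrix with a prescribed column $u$, provided that their Hamiltonian extended Krylov subspace (HEKS) process does not break down. We prove that the conclusion of their theorem holds if and only if $u$ is cyclic for $H$ and $u^TJHu\neq0$. Under these two conditions a single real shift, chosen outside the spectrum of $H^2$ and a set of at most $(n^3-n)/6$ further values, removes all breakdowns. The recurrences stay short and the zero pattern is unchanged. The norm of the transformation is bounded in terms of $n$ and of quantitative versions of the two conditions. For diagonalizable $H$ we determine all vectors $u$, cyclic or not, for which the condensed form exists. For arbitrary real Hamiltonian $H$ it exists for almost every $u$. All results refer to exact arithmetic.
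\end{abstract}

\section{Introduction}
Let $J=J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, let $H\in\R^{2n\times2n}$ be Hamiltonian, so that $JH$ is symmetric, and let $u\in\R^{2n}$ with $\|u\|_2=1$. For $r\in\{s,s+1\}$ we say that a matrix of order $2(r+s)$ has \emph{HEKS form} if it equals
\begin{equation}\label{eq:form}
\begin{bmatrix}
0&0&\Lambda_s&B_{sr}\\ 0&0&B_{sr}^T&T_r\\ \Delta_s&0&0&0\\ 0&\Theta_r&0&0
\end{bmatrix},
\end{equation}
where $\Lambda_s,\Delta_s,\Theta_r$ are diagonal, $T_r$ is symmetric tridiagonal, and $B_{sr}\in\R^{s\times r}$ vanishes outside the positions $(s+1-j,j)$ and $(s+1-j,j+1)$. We call $u$ \emph{admissible} if, with $r+s=n$, there is a real symplectic $S$ such that $Se_{s+1}=u$ and $S^{-1}HS$ has HEKS form. Our question is which vectors are admissible.

The form \eqref{eq:form} was found by Benner, Fa{\ss}bender and Senn \cite{BFS22}. For nonsingular $H$, their HEKS process builds nested $J$-orthonormal bases of the extended Krylov subspaces (cf.\ \cite{DK98})
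\[
\cK_{r,s}=\spn\{H^{-2s}u,\ldots,H^{-1}u,u,Hu,\ldots,H^{2r-1}u\},\qquad r\in\{s,s+1\}.
\]
Their main result \cite[Theorem 4.1]{BFS22} states that if the process completes $n$ steps without breakdown, then
\begin{equation}\label{eq:old}
u\text{ is admissible, with }\range(S)=\cK_{r,s},\quad r+s=n.
\end{equation}
The hypothesis requires $n$ determinants to be nonzero, one for each step.

Hypotheses of this kind are customary for Krylov methods with an indefinite form. They occur for the Hamiltonian Lanczos method \cite{BF97,W04}, for two-sided extended Krylov methods \cite{Sch17}, and in the structure theorem for biorthogonal rational Krylov subspaces \cite[Theorem 4.1]{VVV18}. There are two standard remedies for breakdown. One changes the starting vector \cite{BM86,SB17}, which is justified by genericity results such as those in \cite{J92}. The other is look-ahead \cite{PTL85,P92,PP19}, which keeps the vector but introduces blocks whose size depends on the data. Neither gives \eqref{eq:form} for a prescribed $u$. Closer to our approach is the use of a free shift in the rational Lanczos method \cite{GGV96} and in the simultaneous tridiagonalization of two symmetric matrices \cite{GTFPP03,Si11}.

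Our main finding is that only the first and the last of the $n$ conditions matter:
\[
\eqref{eq:old}\text{ holds}\quad\Longleftrightarrow\quad u^TJHu\ne0\ \text{ and }\ u\text{ is cyclic for }H.
\]
To prove this we replace $H^{-2}$ by $(H^2-\sigma I)^{-1}$, with one real $\sigma$ for all steps. This does not affect the pattern \eqref{eq:form}, and it turns the determinants that govern breakdown into Wronskians in $\sigma$. The alternating order of the HEKS steps is what makes these Wronskians nonzero. The corresponding statement for the Hamiltonian Lanczos form is false (Section~\ref{sec:ex}). We also bound $\|S\|_2$ in the cyclic case, and we find all admissible vectors of a diagonalizable $H$. The latter include vectors whose breakdown cannot be cured within their Krylov space.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:idea} introduces the shifted process and decides when its subspaces have $J$-orthonormal bases. The reduction theorems are stated in Section~\ref{sec:proj}, the norm bound in Section~\ref{sec:norm}, and the short recurrences in Section~\ref{sec:alg}. Section~\ref{sec:ex} contains examples. The longer proofs are collected in Appendix~\ref{sec:app}.

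\section{Preliminaries}\label{sec:prelim}
From now on $H$ may be singular. We write $\cK_k(X,u)=\spn\{u,Xu,\ldots,X^{k-1}u\}$, and $\cK(X,u)$ for the union of these spaces. The vector $u$ is \emph{cyclic} if $\cK(H,u)=\R^{2n}$. Put
\[
A=H^2,\qquad \ip xy=x^TJHy,\qquad h_j=\ip u{A^ju},\qquad M_k=[h_{i+j}]_{i,j=0}^{k-1},\qquad \vartheta_1=h_0=u^TJHu.
\]
The form $\ip\cdot\cdot$ is symmetric, and ``orthogonal'' without a prefix refers to it. A subspace is \emph{regular} if $\ip\cdot\cdot$ is nondegenerate on it. It is \emph{symplectic} if $x^TJy$ is nondegenerate on it, and \emph{isotropic} if $x^TJy$ vanishes on it. The columns of $S\in\R^{2n\times 2k}$ are \emph{$J$-orthonormal} if $S^TJS=J_k$. Both forms are extended bilinearly to complex vectors. We use the following elementary facts; the passage from $H$ to $H^2$ goes back to \cite{MW01,W04}.

\begin{enumerate}
\item Since $H^TJ=-JH$, the matrix $Jg(A)$ is skew-symmetric and $JHg(A)$ is symmetric for each polynomial $g$. Hence $A$ is self-adjoint for both forms, and $\cL=\cK(A,u)$ is isotropic. Also $\cK(H,u)=\cL+H\cL$.
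\item The $J$-orthogonal complement of an $H$-invariant subspace is $H$-invariant. On a symplectic invariant subspace, $H$ is represented in every $J$-orthonormal basis by a Hamiltonian matrix.
\item If the columns of $X$ lie in an isotropic $A$-invariant subspace and $G=X^TJHX$, then
\begin{equation}\label{eq:gram}
[X~~HX]^TJ[X~~HX]=\begin{bmatrix}0&G\\-G&0\end{bmatrix}.
\end{equation}
\item The radical $\cR=\{x\in\cL:\ip x\cL=0\}$ is $A$-invariant. We call $m=\dim\cL/\cR$ the \emph{rank} of $u$, and we denote by $\chi$ the characteristic polynomial of $A$ on $\cL/\cR$. The vectors $u,\ldots,A^{m-1}u$ form a basis modulo $\cR$, so $M_m$ is nonsingular.
\item By \eqref{eq:gram}, $x^TJy$ has rank $2m$ on $\cK(H,u)$, and $\cR$ is $J$-orthogonal to $\cK(H,u)$. Thus $\cK(H,u)$ is symplectic if and only if $\cR=0$, and $u$ is cyclic if and only if $m=n$.
\item Let $\cE$ be a $\nu$-dimensional space of real polynomials of degree less than $N$. The Wronskian of a basis of $\cE$ is a nonzero polynomial of degree at most $\nu(N-\nu)$, as one sees from a basis with distinct degrees. It vanishes at $\sigma$ if and only if some nonzero element of $\cE$ has a zero of order at least $\nu$ at $\sigma$. For $\nu=0$ the Wronskian is $1$.
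\end{enumerate}

\section{Idea of the Shifted HEKS Process}\label{sec:idea}
A \emph{shift} is a real number $\sigma$ that is not an eigenvalue of $A$. With $A_\sigma=A-\sigma I$ and $r,s\ge0$, let
\[
\cL_{r,s}(\sigma)=\spn\{A_\sigma^ju:-s\le j<r\},\qquad
\cK_{r,s}(\sigma)=\cL_{r,s}(\sigma)+H\cL_{r,s}(\sigma)=A_\sigma^{-s}\cK_{2(r+s)}(H,u).
\]
For nonsingular $H$ we have $\cK_{r,s}(0)=\cK_{r,s}$. If $k=r+s\le m$, these spaces have dimensions $k$ and $2k$. By \eqref{eq:gram}, the second has a $J$-orthonormal basis exactly when the first is regular.

The process runs through the spaces $\cV_k=\cL_{\lceil k/2\rceil,\lfloor k/2\rfloor}(\sigma)$, which satisfy
\begin{equation}\label{eq:incl}
A_\sigma\cV_{k-1}\subseteq\cV_k\quad(k\text{ odd}),\qquad A_\sigma^{-1}\cV_{k-1}\subseteq\cV_k\quad(k\text{ even}).
\end{equation}
Step $k$, for $k=1,\ldots,m$, has two parts.
\begin{enumerate}
\item Choose $z_k\in\cV_k$ orthogonal to $\cV_{k-1}$ with $\|z_k\|_2=1$, starting with $z_1=u$.
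\item Put $d_k=\ip{z_k}{z_k}$. If $d_k=0$, the process \emph{breaks down}. Otherwise put $w_k=Hz_k/d_k$.
\end{enumerate}
The first $k$ steps succeed if and only if $\cV_1,\ldots,\cV_k$ are regular. In that case $z_1,\ldots,z_k,w_1,\ldots,w_k$ is a $J$-orthonormal basis of $\cV_k+H\cV_k$. By fact 5, no method can find more than $m$ such pairs in $\cK(H,u)$.

The effect of the shift can be described for all $r$ and $s$.

\begin{theorem}\label{thm:regular}
Let $r,s\ge0$ and $1\le k=r+s\le m$. Suppose that $r\le s$, or that $r>s$ and
\begin{equation}\label{eq:rank}
\operatorname{rank}\,[h_{i+j}]_{0\le i<r-s,\ 0\le j<k}=r-s .
\end{equation}
Then $\cL_{r,s}(\sigma)$ is regular for all shifts with at most $2s(m-k)$ exceptions. If $r>s$ and \eqref{eq:rank} fails, it is regular for no shift.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wronski}.
\end{proof}

\section{Projection of the Hamiltonian Matrix $H$}\label{sec:proj}
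Suppose that $k$ steps have succeeded, and let $Z=[z_1\cdots z_k]$, $W=[w_1\cdots w_k]$ and $D=\operatorname{diag}(d_1,\ldots,d_k)$. From $HZ=WD$ and the symmetry of $JH$ we get
\begin{equation}\label{eq:PD}
J_k^T[Z~~W]^TJH[Z~~W]=\begin{bmatrix}0&P\\D&0\end{bmatrix},\qquad P=P^T,
\end{equation}
where $p_{ij}=-w_i^TJHw_j=\ip{z_i}{Az_j}/(d_id_j)$. If $j<l<i$ with $l$ odd, then $Az_j\in\cV_l$ by \eqref{eq:incl}, and $z_i$ is orthogonal to $\cV_l$. Therefore
\begin{equation}\label{eq:pattern}
p_{ij}=0\quad\text{whenever an odd integer lies strictly between $i$ and $j$.}
\end{equation}
Now put $(u_j,v_j)=(z_{2j-1},w_{2j-1})$ and $(y_j,x_j)=(z_{2j},w_{2j})$, and order the columns as in \cite{BFS22}:
\begin{equation}\label{eq:order}
S_k=[\,y_s\cdots y_1~~u_1\cdots u_r\mid x_s\cdots x_1~~v_1\cdots v_r\,],\qquad r=\lceil k/2\rceil,\quad s=\lfloor k/2\rfloor .
\end{equation}
Under this permutation, \eqref{eq:PD} with \eqref{eq:pattern} is precisely the HEKS form. So $u$ is admissible if and only if there is a symplectic matrix $[Z~~W]$ with
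\begin{equation}\label{eq:adm}
z_1=u,\qquad HZ=WD,\qquad HW=ZP,\qquad D\text{ diagonal},\qquad P=P^T\text{ as in \eqref{eq:pattern}}.
\end{equation}

We first record what the process achieves.

\begin{theorem}\label{thm:process}
Let $H$ be Hamiltonian, and let the unit vector $u$ have rank $m$ and satisfy $u^TJHu\neq0$. For all shifts $\sigma$ with at most $(m^3-m)/6$ exceptions, the shifted process completes the maximal possible number $m$ of steps. For every $k\le m$ the columns of $S_k$ then form a $J$-orthonormal basis of $\cK_{r,s}(\sigma)$, $S_ke_{s+1}=u$, and $J_k^TS_k^TJHS_k$ has HEKS form.
\end{theorem}
\begin{proof}
For $\cV_k$ we have $r-s\in\{0,1\}$, and for $r-s=1$ condition \eqref{eq:rank} follows from $h_0\ne0$. By Theorem~\ref{thm:regular}, the number of shifts to be excluded is at most $\sum_{k=1}^mk(m-k)=(m^3-m)/6$. The remaining assertions were shown above.
\end{proof}

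In particular, every sufficiently small $\sigma\ne0$ works. For nonsingular $H$ the subspaces can thus be kept arbitrarily close to those of \cite{BFS22}. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $H\in\R^{2n\times2n}$ be Hamiltonian and $\|u\|_2=1$.
\begin{itemize}
\item[(a)] If $u^TJHu\ne0$ and $\cK(H,u)$ is symplectic, then $u$ is admissible.
\item[(b)] Let $H$ be nonsingular. Then \eqref{eq:old} holds if and only if $u$ is cyclic and $u^TJHu\ne0$.
\item[(c)] Let $H$ be diagonalizable over $\mathbb C$, and write $u=\sum_\lambda u_\lambda$ with $Hu_\lambda=\lambda u_\lambda$, where $\lambda$ runs over the distinct eigenvalues. Then $u$ is admissible if and only if
\begin{itemize}
\item[(i)] $u^TJHu\neq0$ or $Hu=0$,
\item[(ii)] $u_{-\lambda}\neq0$ whenever $\lambda\in\R$ and $u_\lambda\ne0$, and
\item[(iii)] $u_\lambda^TJu_{-\lambda}\neq0$ whenever $\lambda^2\notin\R$ and $u_\lambda\neq0$.
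\end{itemize}
\item[(d)] For every $H$, almost all unit vectors are admissible.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:basis}--\ref{app:suff}.
\end{proof}

\begin{remark}\rm
If all solutions of $\dot x=Hx$ are bounded on $\R$, then $H$ is diagonalizable with purely imaginary spectrum. In this case (i) alone characterizes the admissible vectors, whatever the inertia of $JH$ and the multiplicities of the eigenvalues.
\end{remark}

\section{Norm of the Transformation $S$}\label{sec:norm}
For a suitable shift, the size of $S$ is also controlled by the two conditions in Theorem~\ref{thm:main}(b). Since HEKS form is preserved by scaling, we may assume $\|H\|_2\le1$. We measure cyclicity by
\[
\kappa=\|K^{-1}\|_2,\qquad K=[u~~Hu~\cdots~H^{2n-1}u].
\]

\begin{theorem}\label{thm:norm}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $H$ be Hamiltonian with $\|H\|_2\le1$, and let $u$ be a cyclic unit vector with $\vartheta_1\ne0$. Then there is a set $\Sigma\subset\mathbb C$ of at most $n^4$ points such that each $\sigma\in[-1,1]\setminus\Sigma$ is a shift for which the process completes $n$ steps, and
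\begin{equation}\label{eq:norm}
\|S_n\|_2=\|S_n^{-1}\|_2\le\Big(\frac{2n}{\rho}\Big)^{Cn}\frac{\kappa^2}{|\vartheta_1|},\qquad \rho=\min\{1,\operatorname{dist}(\sigma,\Sigma)\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

On at least half of $[-1,1]$ we have $\rho\ge1/(2n^4)$, and hence $\|S_n\|_2\le(4n^5)^{Cn}\kappa^2/|\vartheta_1|$. Conversely, every solution of \eqref{eq:adm} has the column $w_1=Hu/\vartheta_1$, whose norm is at least $1/(\kappa|\vartheta_1|)$. For fixed $n$ and $\kappa$, the dependence on $\vartheta_1$ is therefore optimal.

\section{Shifted HEKS Algorithm}\label{sec:alg}
The vectors $z_k$ obey a five-term recurrence, for the same reason as in the symmetric extended Lanczos method \cite{JR09}. Let $k\ge3$ and $\varepsilon=(-1)^{k+1}$. The vector $z_{k-2}$ has a nonzero coefficient at the power $A_\sigma^ju$ added in step $k-2$. Hence $A_\sigma^\varepsilon z_{k-2}\in\cV_k\setminus\cV_{k-1}$ by \eqref{eq:incl}. For $i\le k-5$ we have $A_\sigma^\varepsilon z_i\in\cV_{k-4}$, so that $\ip{A_\sigma^\varepsilon z_{k-2}}{z_i}=\ip{z_{k-2}}{A_\sigma^\varepsilon z_i}=0$. Since $\ip x{z_i}/d_i=x^TJw_i$, we obtain Algorithm~\ref{alg}.

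\begin{algorithm}[ht]
\caption{Shifted HEKS}\label{alg}
\begin{algorithmic}[1]
\Require Hamiltonian $H$, unit vector $u$ with $\vartheta_1\neq0$, shift $\sigma$ as in Theorem~\ref{thm:process}, number of steps $\ell\le m$
\Ensure the columns $z_k,w_k$ of $S_\ell$
\State $z_1=u$, \ $d_1=\vartheta_1$, \ $w_1=Hu/d_1$
\For{$k=2,\ldots,\ell$}
\If{$k$ is even}
\State $x=A_\sigma^{-1}z_{\max\{1,k-2\}}$
\Else
\State $x=d_{k-2}Hw_{k-2}-\sigma z_{k-2}$
\EndIf
\State $x=x-\sum_{i=\max\{1,k-4\}}^{k-1}(x^TJw_i)\,z_i$
\State $z_k=x/\|x\|_2$, \ $d_k=z_k^TJHz_k$, \ $w_k=Hz_k/d_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Four new basis vectors cost three products with $H$ and one solve with $A_\sigma$. If $\tau^2=\sigma$, then $A_\sigma=(H-\tau I)J(H-\tau I)^TJ$. As in \cite{MW01}, one factorization of $H-\tau I$ thus serves for the whole run. It is real if $\sigma\ge0$.

\section{Examples}\label{sec:ex}
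All examples have the form $H=\left[\begin{smallmatrix}0&P_0\\D_0&0\end{smallmatrix}\right]$ with symmetric nonsingular $P_0,D_0$. We identify $x\in\R^n$ with $\left[\begin{smallmatrix}x\\0\end{smallmatrix}\right]$. Then $Ax=P_0D_0x$ and $\ip xy=x^TD_0y$.

\subsection{Example 1}
Let $n\ge3$, take indices modulo $n$, and put $D_0e_i=e_{-i}$, $P_0e_i=e_{1-i}$ and $u=e_0$. Then $Ae_i=e_{i+1}$, both $H$ and $K$ are permutation matrices, and $\kappa=\vartheta_1=1$. For $j\in\mathbb Z$ we have $h_j=1$ if $n$ divides $j$, and $h_j=0$ otherwise.

By Theorem~\ref{thm:main}, \eqref{eq:old} holds. However, for $0<2s<n$ the vector $A^{-s}u$ is orthogonal to $\cL_{s,s}(0)$. So none of these $\cK_{s,s}$ has a $J$-orthonormal basis, and the process of \cite{BFS22} stops in its second step.

The Hamiltonian Lanczos form, that is, \eqref{eq:adm} with tridiagonal $P$, does not exist for this $u$. Indeed, $h_1=0$ would make $z_2$ a multiple of $Au$, and $h_2=0$ would give $d_2=0$, although $H$ is nonsingular. Moreover, \eqref{eq:rank} fails whenever $r\ge s+2$ and $r+s<n$, because the second row is zero. Thus, for $r+s<n$, cyclicity and $\vartheta_1\ne0$ guarantee a regular $\cL_{r,s}(\sigma)$ exactly in the range $r\le s+1$.

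Finally, $A_\sigma^{-1}u=(1-\sigma^n)^{-1}\sum_{j=0}^{n-1}\sigma^je_{-j-1}$. So $z_2$ is a multiple of $\sum_{j=0}^{n-2}\sigma^je_{-j-1}$, and
\[
d_2=\frac{(n-1)\sigma^{n-2}}{1+\sigma^2+\cdots+\sigma^{2n-4}},\qquad \|w_2\|_2=\frac1{|d_2|}.
\]
Letting $\sigma\to0$ shows that the exponent of $1/\rho$ in \eqref{eq:norm} cannot be smaller than $n-2$.

\subsection{Example 2}
Let $D_0=\operatorname{diag}(1,1,-1)$, $P_0=\operatorname{diag}(-1,-4,4)$ and $u=(e_1+e_2+e_3)/\sqrt3$. Then $h_j=(-1)^j/3$, so $m=1$, while $\dim\cK(H,u)=4$. Neither a shift nor look-ahead can produce a second pair of vectors in $\cK(H,u)$; in the language of \cite{P92}, the breakdown is incurable. Still, $H$ is diagonalizable with eigenvalues $\pm\mathrm i,\pm2\mathrm i$, so $u$ is admissible by Theorem~\ref{thm:main}(c).

\subsection{Example 3}
Part (c) does not extend to defective matrices by using generalized eigenspaces. Let $n=5$, $D_0e_i=e_{6-i}$, $N_0e_i=e_{i+1}$ for $i<5$, $N_0e_5=0$, $P_0=(I+N_0)D_0$ and $u=e_3$. The eigenvalues of $H$ are $\pm1$, and $\vartheta_1=1$. Both generalized eigenspaces are isotropic, so $u$ has a nonzero component in each.

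Suppose that \eqref{eq:adm} holds, and put $N=A-I$. Then $d_2\ne0$, and $e_4=Nu$ and $Nz_2$ lie in $\spn\{z_1,z_2,z_3\}$. Since $\ip{e_4}u=\ip{e_4}{e_4}=0$, we have $e_4\notin\spn\{z_1,z_2\}$. Hence $(N-\tau I)z_2\in\spn\{e_3,e_4\}$ for some real $\tau$. Together with $\ip{z_2}u=0$ and $\ker N=\spn\{e_5,He_5\}$, this gives $z_2\in\spn\{e_4,e_5\}$ if $\tau\ne0$, and $z_2\in\spn\{e_2,e_5,He_5\}$ if $\tau=0$. The form $\ip\cdot\cdot$ vanishes on both spaces, which contradicts $d_2\neq0$.

\section{Concluding Remarks}
The no-breakdown hypothesis of \cite[Theorem 4.1]{BFS22} has been replaced by two conditions that are necessary and sufficient, and under them one shift yields the reduction by short recurrences. For defective $H$ and nonsymplectic $\cK(H,u)$ we have no complete criterion for admissibility. The bound \eqref{eq:norm} grows quickly with $n$, and we make no claim about rounding errors or about the best shift for approximating $f(H)u$.

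\appendix
\section{Derivation of the Results}\label{sec:app}

\subsection{Step 1: Proof of Theorem~\ref{thm:regular}}\label{app:wronski}
We translate regularity into an order-of-vanishing problem, to which the classical Wronskian test (fact 6) applies. For $y\in\cL$ define
\begin{equation}\label{eq:R}
R_y(\zeta)=\ip y{(\zeta I-A)^{-1}u}=\sum_{j\ge0}\ip y{A^ju}\,\zeta^{-j-1}=\frac{N_y(\zeta)}{\chi(\zeta)},
\end{equation}
where the series converges for large $|\zeta|$. As the form descends to $\cL/\cR$, the numerator $N_y$ is a polynomial of degree less than $m$. The linear map $y\mapsto N_y$ has kernel $\cR$, so it is injective on $\cK_k(A,u)$. For a shift $\sigma$ we have $\chi(\sigma)\ne0$ and
\begin{equation}\label{eq:der}
R_y^{(i)}(\sigma)=-i!\,\ip y{A_\sigma^{-i-1}u}.
\end{equation}
Since $\cL_{r,s}(\sigma)=A_\sigma^{-s}\cK_k(A,u)$, this space fails to be regular if and only if some nonzero $y\in\cK_k(A,u)$ satisfies
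\begin{equation}\label{eq:cond}
\ip y{A_\sigma^ju}=0\qquad(-2s\le j<r-s).
\end{equation}

Let $r\ge s$. The conditions with $j\geq0$ say that $y$ is orthogonal to $\cK_{r-s}(A,u)$, and so they do not depend on $\sigma$. Put
\begin{equation}\label{eq:E}
\cE_{r,s}=\{N_y:\ y\in\cK_k(A,u),\ \ip y{A^ju}=0\text{ for }0\le j<r-s\}.
\end{equation}
By \eqref{eq:R}, its elements have degree less than $m+s-r$. Its dimension is at least $2s$, with equality if and only if $r=s$ or \eqref{eq:rank} holds. By \eqref{eq:der}, the conditions with $j<0$ say that $N_y$ has a zero of order at least $2s$ at $\sigma$.

Let $r<s$. Now \eqref{eq:cond} says that $R_y^{(i)}(\sigma)=0$ for $s-r\le i<2s$. Equivalently, $R_y+g$ has a zero of order at least $2s$ at $\sigma$ for some polynomial $g$ of degree less than $s-r$. Put
\[
\cE_{r,s}=\{N_y+g\chi:\ y\in\cK_k(A,u),\ \deg g<s-r\}.
\]
This space has dimension $k+s-r=2s$, and its elements again have degree less than $m+s-r$. A nonzero element with $y=0$ cannot vanish to order $2s$ at $\sigma$.

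In both cases, $\cL_{r,s}(\sigma)$ fails to be regular if and only if a nonzero element of $\cE_{r,s}$ has a zero of order at least $2s$ at $\sigma$. If $\dim\cE_{r,s}>2s$, such an element exists for every $\sigma$. If $\dim\cE_{r,s}=2s$, fact 6 shows that it exists for at most $2s(m+s-r-2s)=2s(m-k)$ values. \qed

\subsection{Step 2: From orthogonal to $J$-orthonormal bases}\label{app:basis}
\begin{lemma}\label{lem:basis}
Let $\cU$ be a symplectic $H$-invariant subspace of dimension $2\ell$. Let $z_1,\ldots,z_\ell$ be an orthogonal basis of an isotropic $A$-invariant subspace of $\cU$. Assume that $d_i=\ip{z_i}{z_i}\ne0$ for all $i$, except possibly for one index $i_0$ with $Hz_{i_0}=0$. Then $Z=[z_1\cdots z_\ell]$ extends to a $J$-orthonormal basis $[Z~~W]$ of $\cU$ with
\[
HZ=WD,\qquad HW=ZP,\qquad AZ=ZPD,\qquad D=\operatorname{diag}(d_i),\qquad P=P^T.
\]
If, in addition, $d_k\ne0$ for all $k<\ell$, and $A\spn\{z_1,\ldots,z_k\}\subseteq\spn\{z_1,\ldots,z_{k+1}\}$ for all even $k<\ell$, then $P$ satisfies \eqref{eq:pattern}.
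\end{lemma}
\begin{proof}
For $i\ne i_0$ put $w_i=Hz_i/d_i$. These pairs are $J$-orthonormal by \eqref{eq:gram}. If $i_0$ occurs, their $J$-orthogonal complement in $\cU$ is a symplectic plane containing $z_{i_0}$. Choose $w_{i_0}$ in this plane with $z_{i_0}^TJw_{i_0}=1$. Then $HZ=WD$. The matrix of $H$ in this basis is Hamiltonian with zero $(1,1)$ block. So its $(2,2)$ block is zero and its $(1,2)$ block $P$ is symmetric.

Under the additional assumptions, let $j<l<i$ with $l$ odd. Then $Az_j\in\spn\{z_1,\ldots,z_l\}$. Hence $p_{ij}d_j=0$, and $p_{ij}=p_{ji}=0$.
\end{proof}

\subsection{Step 3: Generic starting vectors}\label{app:generic}
The next lemma is a Hamiltonian version of the familiar genericity statements for Lanczos methods (cf.\ \cite{BM86,J92,P92}). We need it for every Jordan structure, and so we include a proof.

\begin{lemma}\label{lem:generic}
Let $H$ be any real Hamiltonian matrix. For all $u\in\R^{2n}$ outside the zero set of a nonzero homogeneous polynomial, \eqref{eq:adm} has a symplectic solution with $P$ tridiagonal.
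\end{lemma}
\begin{proof}
We begin with an observation.
\begin{quote}
$(*)$ If $u$ has rank $m$, there is a real polynomial $g$ such that $g(A)$ is nonsingular and the matrices $M_1,\ldots,M_m$ of the vector $g(A)u$ are nonsingular.
\end{quote}
This is trivial for $m=0$. Otherwise, the moments $\ip{g(A)u}{A^jg(A)u}$ satisfy the linear recurrence with characteristic polynomial $\chi$. So each $\det M_k$, $k\le m$, is a polynomial in the first $m$ moments. This polynomial is nonzero, as the values $h_0=\dots=h_{k-2}=0$, $h_{k-1}=1$ show. The map from the polynomials $g$ of degree less than $m$ to the first $m$ moments has the nonsingular derivative $2M_m$ at $g=1$. The image of every neighbourhood of $1$ therefore contains an open set, and $(*)$ follows.

Since $H$ is similar to $-H^T$, its minimal polynomial is $\phi(\zeta^2)$ or $\zeta\phi(\zeta^2)$, with $\phi$ monic of some degree $\ell$. For every $u$ we have $\phi(A)u\in\cR$, so $\chi$ divides $\phi$. If $\chi\ne\phi$, then $u^TJH\psi(A)u=0$ for one of the finitely many proper monic real divisors $\psi$ of $\phi$. Each $JH\psi(A)$ is symmetric, and it is nonzero because $\zeta\psi(\zeta^2)$ has degree less than $2\ell$. So some vector has rank $\ell$, and by $(*)$ the homogeneous polynomial $\det M_1\cdots\det M_\ell$ in $u$ is nonzero.

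Take $u$ outside its zero set. If the minimal polynomial is odd, also require $\|\phi(A)u\|_2^2\ne0$. Orthogonalizing $u,Au,\ldots,A^{\ell-1}u$ gives $z_1,\ldots,z_\ell$ with all $d_j\ne0$. With $z_{\ell+1}=c:=\phi(A)u$ we have $z_1=u$, $Hc=0$ and
\begin{equation}\label{eq:hess}
Az_j\in\spn\{z_1,\ldots,z_{j+1}\}\qquad(j\le\ell).
\end{equation}
It suffices to obtain a tridiagonal $P$ on a symplectic invariant subspace $\cU\ni u$, since the $J$-orthogonal complement of $\cU$ can be treated by induction on $n$.

\emph{Even minimal polynomial.} Here $c=0$ and $\cU=\cK(H,u)$ is symplectic. Lemma~\ref{lem:basis}, \eqref{eq:hess} and $P=P^T$ give a tridiagonal $P$.

\emph{Odd minimal polynomial.} The space $\cK=\cK(H,u)$ has dimension at most $2\ell+1$, the form $x^TJy$ has rank $2\ell$ on it, and $0\ne c\in\cR$. So $\dim\cK=2\ell+1$, and the $J$-radical of $\cK$ is $\spn\{c\}$. Write $\phi(t)=t^q\phi_0(t)$ with $\phi_0(0)\neq0$. Then $\R^{2n}$ is the $J$-orthogonal direct sum of $\cN=\ker H^{2q+1}$ and $\cN'=\range H^{2q+1}$. With $a=\phi_0(A)u\in\cN$ we have $c=A^qa$ and $\cK=\cK(H,a)\oplus(\cK\cap\cN')$. The second summand is symplectic, because it does not contain $c$.

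Choose $f\in\cN$ with $f^TJc\ne0$, and put $c'=A^qf\in\ker H$. By fact 1,
\[
c^TJa=0,\qquad c'^TJf=0,\qquad c'^TJa=f^TJc\neq0 .
\]
So no nontrivial combination of $c$ and $c'$ is $J$-orthogonal to both $a$ and $f$; in particular, $c$ and $c'$ are independent. Every nonzero invariant subspace of $\cN$ contains a nonzero vector of $\ker H$. Applied to $\cK(H,a)\cap\cK(H,f)$, this shows that $\cU_0=\cK(H,a)+\cK(H,f)$ is a direct sum, of dimension $4q+2$, with $\cU_0\cap\ker H=\spn\{c,c'\}$. Applied to the $J$-radical of $\cU_0$, it shows that $\cU_0$ is symplectic. Hence $\cU=\cU_0\oplus(\cK\cap\cN')$ is symplectic and invariant, of dimension $2(\ell+q+1)$.

Let $\cK'$ be the $J$-orthogonal complement of $\cK(H,a)$ in $\cU_0$. It is invariant, has dimension $2q+1$, and is $J$-orthogonal to $\cK$. Its $J$-radical is that of $\cK(H,a)$, namely $\spn\{c\}$, and also $\cK'\cap\ker H=\spn\{c\}$. Thus $H$ has a single Jordan block on $\cK'$, and $\cK'=\cK(H,u')$, where $u'$ has rank $q$ and $A^qu'$ is a nonzero multiple of $c$. By $(*)$ we may assume that $u',\ldots,A^{q-1}u'$ can be orthogonalized to $z_1',\ldots,z_q'$ with $\ip{z_j'}{z_j'}\ne0$. These vectors satisfy the analogue of \eqref{eq:hess} with $z'_{q+1}=c$.

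Now apply Lemma~\ref{lem:basis} to the orthogonal basis
\[
z_1,\ldots,z_\ell,\ c,\ z_q',\ldots,z_1'
\]
of the isotropic space $\cK(A,u)+\cK(A,u')$. Let $j\ge i+2$. If $i\le\ell$, then $p_{ji}=0$ by \eqref{eq:hess}. Otherwise $j\ge\ell+2$, and $p_{ij}=0$ by the analogue of \eqref{eq:hess}. As $P$ is symmetric, it is tridiagonal.
\end{proof}

\subsection{Step 4: Proof of Theorem~\ref{thm:main}(a), (b) and (d)}\label{app:abd}
A tridiagonal matrix satisfies \eqref{eq:pattern}, so (d) follows from Lemma~\ref{lem:generic}. Appending a tridiagonal diagonal block also preserves \eqref{eq:pattern}. \emph{To prove that $u$ is admissible, it therefore suffices to obtain \eqref{eq:adm} on some symplectic invariant subspace containing $u$}; Lemma~\ref{lem:generic} takes care of the complement.

In (a), the space $\cK(H,u)$ has dimension $2m$, and Theorem~\ref{thm:process} gives \eqref{eq:adm} on it.

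In (b), $\cK_{r,s}=H^{-2s}\cK_{2n}(H,u)$, so the range condition in \eqref{eq:old} is equivalent to cyclicity. Sufficiency now follows from (a). Conversely, \eqref{eq:adm} gives $Hu=d_1w_1$ and $d_1=\vartheta_1$, and this number is nonzero because $Hu\ne0$. \qed

\subsection{Step 5: Necessity in Theorem~\ref{thm:main}(c)}\label{app:nec}
The components of $u$ in the eigenspaces of $A$ are $c_t=u_\lambda+u_{-\lambda}$ for $t=\lambda^2\ne0$, and $c_0=u_0$ (which is zero if $H$ is nonsingular). The nonzero $c_t$ form an orthogonal basis of the complexification of $\cL$, and
\begin{equation}\label{eq:ct}
\ip u{c_t}=\ip{c_t}{c_t}=-2\lambda\,u_\lambda^TJu_{-\lambda}.
\end{equation}

Assume \eqref{eq:adm}. Condition (i) follows from $Hu=\vartheta_1w_1$. Next, $\cL\subseteq\range Z$ and $H\cL\subseteq\range W$, so $\cL\cap H\cL=0$. If (ii) failed for $\lambda$, then $\lambda\neq0$, and $u_\lambda=c_{\lambda^2}$ would be a nonzero vector in this intersection.

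Suppose that (iii) fails for $\lambda$. Then $t=\lambda^2\notin\R$, and $c_t=g(A)u\ne0$ for a complex polynomial $g$. From $AW=WDP$ we get $Hc_t=W\xi$, where
\[
\xi=d_1\,g(DP)e_1\ne0,\qquad DP\xi=t\xi,\qquad \xi_1=u^TJW\xi=\ip u{c_t}=0 .
\]
Consider the graph on $\{i:d_i\ne0\}$ in which distinct $i,j$ are adjacent if $p_{ij}\ne0$. Let $\Gamma$ be the component of the vertex $1$. The first formula shows that $\xi$ is supported on $\Gamma$. Hence $DP\xi=t\xi$ remains true after we replace by zero all $p_{ij}$ with an index outside $\Gamma$, and we do so. Entries with an index greater than $n$ are read as zero.

Let $j\ge2$ be the first index with $\xi_j\ne0$, and let $k$ be the largest odd integer below $j$. By \eqref{eq:pattern}, a path from $1$ to $j$ leaves $\{1,\ldots,k\}$ through the edge $(k,k+1)$ or $(k,k+2)$. So $d_k\ne0$ and $(p_{k,k+1},p_{k,k+2})\ne0$. Rows $k$ and $k+1$ of $DP\xi=t\xi$ give
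\[
p_{k,k+1}\xi_{k+1}+p_{k,k+2}\xi_{k+2}=0,\qquad
d_{k+1}(p_{k+1,k+1}\xi_{k+1}+p_{k+1,k+2}\xi_{k+2})=t\xi_{k+1}.
\]
By the first equation we can scale $\xi$ so that $\xi_{k+1}$ and $\xi_{k+2}$ are real. As $t\notin\R$, the second then forces $\xi_{k+1}=0$, so $j=k+2$. The first now gives $p_{k,k+2}=0$. Hence $p_{k,k+1}\ne0$, so $k+1\in\Gamma$ and $d_{k+1}\neq0$, and the second gives $p_{k+1,k+2}=0$. By \eqref{eq:pattern}, no edge of $\Gamma$ leaves $\{1,\ldots,k+1\}$. This contradicts $j\in\Gamma$. \qed

\subsection{Step 6: Sufficiency in Theorem~\ref{thm:main}(c)}\label{app:suff}
Distinct eigenspaces of $A$ are $J$-orthogonal. So each real eigenspace is symplectic, including $\ker A=\ker H$. If $Hu=0$, a symplectic plane in $\ker H$ through $u$ gives \eqref{eq:adm} with $P=D=0$, and Step 4 applies. Assume from now on that $\vartheta_1\ne0$, so that $m\ge1$. We shall enlarge $\cL$ by eigenvectors of $A$ and insert them at the even steps.

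\subsubsection{The enlarged space}
There are exactly $m$ values $t$ with $\ip{c_t}{c_t}\ne0$. Let $t_1,\ldots,t_q$ be the nonzero values with $c_t\ne0$ and $\ip{c_t}{c_t}=0$. They are real by (iii) and \eqref{eq:ct}. The vectors $c_{t_\nu}$ and $Hc_{t_\nu}$ are independent: for $t_\nu>0$ this follows from (ii), and for $t_\nu<0$ from the fact that $H$ has no real eigenvector in $\ker(A-t_\nu I)$. Hence this symplectic space contains a real vector $f_\nu$ with
\[
f_\nu^TJc_{t_\nu}=0,\qquad \ip{f_\nu}{c_{t_\nu}}=1 .
\]
Adding $\alpha c_{t_\nu}$ to $f_\nu$ preserves both equations and adds $2\alpha$ to $\ip{f_\nu}{f_\nu}$. We can therefore arrange $\ip{f_\nu}{f_\nu}=-1/\eta_\nu$, with nonzero real numbers $\eta_\nu$ to be chosen below.

The space $\cV=\cL\oplus\spn\{f_1,\ldots,f_q\}$ is isotropic and $A$-invariant. Its subspace $A\cV$ has dimension $m+2q$. It is regular, because over $\mathbb C$ it is the orthogonal sum of $m$ regular lines and the $q$ regular planes $\spn\{c_{t_\nu},f_\nu\}$. By \eqref{eq:gram}, the $H$-invariant space $A\cV+HA\cV$ is symplectic. If $c_0\neq0$, add to it a symplectic plane in $\ker H$ through $c_0$. In either case we obtain a symplectic invariant subspace $\cU\supseteq\cV$ with $\dim\cU=2\dim\cV$.

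\subsubsection{The nested subspaces}
Let $k_0=2s_0+1$ be the largest odd integer not exceeding $m$. Choose $\sigma$ by Theorem~\ref{thm:process}, and put
\[
b=A_\sigma^{-s_0}u,\qquad \cW_{i,j}=\cK_i(A,b)\oplus\spn\{f_1,\ldots,f_j\}.
\]
The spaces $\cV_1\subset\dots\subset\cV_{k_0}=\cW_{k_0,0}$ are regular. Continue this chain by
\[
\cW_{k_0,1}\subset\cW_{k_0+1,1}\subset\cW_{k_0+1,2}\subset\cW_{k_0+2,2}\subset\dots\subset\cW_{k_0+q,q},
\]
and then increase only the first index, until it equals $\dim\cL$ and $\cV$ is reached. Each member of even dimension, other than $\cV$, is mapped by $A$ into the next member. This follows from \eqref{eq:incl} and $A\cW_{i,j}\subseteq\cW_{i+1,j}$.

We claim that $\eta$ can be chosen so that all $\cW_{i,j}$ with $k_0\le i\le m+j$ are regular. Form the Gram matrix of $b,\ldots,A^{i-1}b,f_1,\ldots,f_j$. The Schur complement of its block $\operatorname{diag}(-1/\eta_\nu)$ has the entries
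\begin{equation}\label{eq:schur}
\sum_t\frac{\ip{c_t}{c_t}}{(t-\sigma)^{2s_0}}\,t^{\alpha+\beta}+\sum_{\nu=1}^j\frac{\eta_\nu}{(t_\nu-\sigma)^{2s_0}}\,t_\nu^{\alpha+\beta},\qquad 0\le\alpha,\beta<i .
\end{equation}
Its determinant is a real polynomial in $\eta$. If $i=k_0$, it is nonzero at $\eta=0$, since $\cV_{k_0}$ is regular. If $i>k_0$, then $m\le i\le m+j$, and we evaluate it at a point where exactly $i-m$ of $\eta_1,\ldots,\eta_j$ are nonzero. There \eqref{eq:schur} has exactly $i$ distinct nodes with nonzero weights. So the matrix is $V^T\Omega V$ with a nonsingular Vandermonde matrix $V$ and a nonsingular diagonal $\Omega$. Thus none of these finitely many polynomials vanishes identically. Any real $\eta$ with nonzero entries outside their zero sets proves the claim.

If $c_0=0$, then $\dim\cL=m+q$ and the whole chain is regular. If $c_0\ne0$, all members but the last are regular. The last is then $\cV=\cW_{m+q,q}\oplus\spn\{c_0\}$, because $c_0$ is orthogonal to every vector. Orthogonalization along the chain, with $c_0$ as the last vector in the second case, gives a basis with $z_1=u$ that meets all assumptions of Lemma~\ref{lem:basis}. So \eqref{eq:adm} holds on $\cU$, and Step 4 completes the proof. \qed

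\subsection{Step 7: Proof of Theorem~\ref{thm:norm}}\label{app:norm}
We need a quantitative form of fact 6. It rests on the classical factorization of a differential operator by Wronskians, due to Frobenius (see \cite{Po22}). For a polynomial $f$ put $\|f\|_\sigma=\max_i|f^{(i)}(\sigma)|/i!$.

\begin{lemma}\label{lem:jet}
Let $n\ge2$, let $f_1,\ldots,f_\nu$ be linearly independent real polynomials of degree less than $n$, and let $\omega_j$ be the Wronskian of $f_1,\ldots,f_j$. Suppose that $0<\rho\le1$ and that no $\omega_j$ has a zero in the disc $|\zeta-\sigma|<\rho$. Then each $f\in\spn\{f_1,\ldots,f_\nu\}$ satisfies
\[
\|f\|_\sigma\le e^2\,2^n(n^2/\rho)^{n-1}\alpha,\qquad\text{where }\alpha=\max_{i<\nu}|f^{(i)}(\sigma)|/i!.
\]
\end{lemma}
\begin{proof}
Put $\omega_0=1$, $b_j=\omega_j'/\omega_j-\omega_{j-1}'/\omega_{j-1}$, $L_0=\mathrm{id}$ and $L_j=(\frac{d}{d\zeta}-b_j)L_{j-1}$. By induction, $L_j$ is the monic operator of order $j$ that annihilates $f_1,\ldots,f_j$. Indeed, this property of $L_{j-1}$ implies $L_{j-1}f_j=\omega_j/\omega_{j-1}$, which is annihilated by $\frac d{d\zeta}-b_j$. In particular, $L_\nu f=0$.

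Let $\delta=\rho/n^2$. Since $\deg\omega_j\le n^2/4$, we have $|b_j|\le1/\delta$ on the disc $|\zeta-\sigma|\le\rho/2$. On this disc the Taylor polynomial $T$ of $f$ at $\sigma$ of degree $\nu-1$ satisfies $|T|\le2\alpha$. For $j<\nu$ we have $L_jf(\sigma)=L_jT(\sigma)$. Apply Cauchy's estimate $j$ times, shrinking the radius by $\delta$ each time; this is possible as $(n-1)\delta\le\rho/2$. We obtain $|L_jf(\sigma)|\le(2/\delta)^j\,2\alpha$.

The vector $Y=(\delta^jL_jf)_{j=0}^{\nu-1}$ thus has $\|Y(\sigma)\|_\infty\le2^n\alpha$. It satisfies $Y_{j-1}'=b_jY_{j-1}+Y_j/\delta$ with $Y_\nu=0$, so $\|Y'\|_\infty\le(2/\delta)\|Y\|_\infty$. Gronwall's inequality along radii gives $|f|\le e^22^n\alpha$ on $|\zeta-\sigma|\le\delta$. Cauchy's estimate on this disc proves the assertion.
\end{proof}

In Theorem~\ref{thm:norm} we have $m=n$ and $\cR=0$. So $\chi(A)$ vanishes on $\cL+H\cL=\R^{2n}$, and the zeros $t_1,\ldots,t_n$ of $\chi$ lie in the closed unit disc. For $2\le k\le n$ let $r=\lceil k/2\rceil$ and $s=\lfloor k/2\rfloor$, and fix a basis of the $2s$-dimensional space $\cE_{r,s}$ in \eqref{eq:E}. Let $\Sigma$ consist of the $t_i$ and the zeros of all Wronskians $\omega_j$ of these bases. Then $|\Sigma|\le n+n^2\cdot n^2/4\le n^4$. Every $\sigma\in[-1,1]\setminus\Sigma$ is a shift, and by Step 1 it causes no breakdown.

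We write $a\lesssim b$ if $a\le(2n/\rho)^{C'n}b$ for an absolute constant $C'$. Note that $\kappa\ge1\ge|\vartheta_1|$. We first show that, for $y\in\cL$ and $0\le s\le n$,
\begin{equation}\label{eq:three}
\|A_\sigma^{\pm s}\|_2\lesssim1,\qquad \|N_y\|_\sigma\lesssim\|y\|_2,\qquad \|y\|_2\lesssim\kappa\|N_y\|_\sigma .
\end{equation}
Clearly $\|A_\sigma^s\|_2\le2^n$. As $\chi(A)=0$, a telescoping sum gives
\begin{equation}\label{eq:newton}
(\zeta I-A)^{-1}=\sum_{j=1}^n\frac{\prod_{i<j}(A-t_iI)}{\prod_{i\le j}(\zeta-t_i)} .
\end{equation}
On $|\zeta-\sigma|\le\rho/2$ this has norm at most $(4/\rho)^n$. So $\|A_\sigma^{-s}\|_2\le(4/\rho)^n(2/\rho)^{s-1}$ for $s\ge1$, by Cauchy's estimate. Multiplying \eqref{eq:newton} by $\chi(\zeta)$ shows that $|N_y|\le n3^n\|y\|_2$ on $|\zeta|\le2$, which gives the second bound. On $|\zeta|=2$ we have $|\chi|\ge1$ and $|N_y|\le n3^n\|N_y\|_\sigma$. Hence, for $0\le j<n$,
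\[
|y^TJH^{2j+1}u|=\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=2}\zeta^jR_y(\zeta)\,d\zeta\Big|\lesssim\|N_y\|_\sigma,\qquad y^TJH^{2j}u=0 .
\]
These are the entries of $y^TJK$, so the third bound follows.

For $x\in\cL$ let $\Pi_kx=\sum_{i\le k}(x^TJw_i)z_i$. Then $\Pi_kx\in\cV_k$, and $x-\Pi_kx$ is orthogonal to $\cV_k$. Put $\gamma=0$ if $k$ is even and $\gamma=\ip{A_\sigma^sx}u/\vartheta_1$ if $k$ is odd, and define
\[
y=A_\sigma^s\Pi_kx-\gamma u\in\cK_k(A,u),\qquad \tilde x=A_\sigma^sx-\gamma u .
\]
Then $\|\tilde x\|_2\lesssim\|x\|_2/|\vartheta_1|$, and $y-\tilde x$ satisfies the equations \eqref{eq:cond}. For odd $k$, the equation with $j=0$ gives $\ip yu=\ip{\tilde x}u=0$. Thus $y=0$ if $k=1$, and $N_y\in\cE_{r,s}$ if $k\ge2$. By \eqref{eq:der}, the equations with $j<0$ say that $N_y$ and $N_{\tilde x}$ have the same first $2s$ Taylor coefficients at $\sigma$. Lemma~\ref{lem:jet} and \eqref{eq:three} now yield
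\[
\|y\|_2\lesssim\kappa\|N_y\|_\sigma\lesssim\kappa\|N_{\tilde x}\|_\sigma\lesssim\frac{\kappa\|x\|_2}{|\vartheta_1|},
\qquad
\|\Pi_kx\|_2=\|A_\sigma^{-s}(y+\gamma u)\|_2\lesssim\frac{\kappa\|x\|_2}{|\vartheta_1|}.
\]

As $\|z_k\|_2=1$, it follows that $|x^TJw_k|=\|\Pi_kx-\Pi_{k-1}x\|_2\lesssim\kappa\|x\|_2/|\vartheta_1|$ for $x\in\cL$. For $x\in H\cL$ we have $x^TJw_k=0$. Each column of $K$ lies in $\cL$ or in $H\cL$ and has norm at most $1$. Therefore $\|w_k\|_2\le\kappa\|K^TJw_k\|_2\lesssim\kappa^2/|\vartheta_1|$. Summing over the columns of $S_n$ and using $S_n^{-1}=J^TS_n^TJ$ gives \eqref{eq:norm}. \qed

\end{document}
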